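# A Short Proof of the Regret Bound for Online Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karapetyan, Bolliger, Tsiamis, Balta and Lygeros proved that steady state online gradient descent (SS-OGD) tracks an unknown bounded reference with dynamic regret $\mathcal O(1+L(T))$, where $L(T)$ is the path length of the reference. We give a short, self-contained proof under the same assumptions. We expand the cost around the trajectory of the algorithm and sum by parts once, which leaves only the increments of that trajectory and a boundary term. The optimal controller, its value function and the optimal steady state are never computed. The argument also bounds the regret by the sum of squared reference increments, with a coefficient independent of the size of the reference.

**Index Terms:** Optimal Tracking, Online Control, Dynamic Regret.

## I. Introduction

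In linear quadratic tracking (LQT), a linear system must follow a reference while paying for both the tracking error and the input. When the reference comes from another agent, the controller may learn each new target only after it has acted. Its performance is then measured by dynamic regret, the excess cost over a controller that knows the whole reference beforehand. Karapetyan et al. [1] introduced SS-OGD for this setting. Their main theorem [1, Theorem IV.1] states that its regret grows at most linearly with the path length of the reference.

In this letter, we prove that theorem directly. The proof in [1] writes down the optimal noncausal input and compares it with the SS-OGD input through a sequence of optimal steady states. We instead check that the SS-OGD trajectory nearly satisfies the first-order optimality conditions of the offline problem. Apart from a terminal term, the residuals are linear functions of the increments of the closed-loop state. These increments obey a stable recursion driven by the increments of the reference, and the bound follows by completing a square.

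To our knowledge, [1] contains the only earlier proof of the theorem. It rests on the cost difference lemma [2] and on the explicit noncausal controller [3], [4], as does the later analysis of predictive tracking in [5]. In [6], a path length bound for a different algorithm is obtained from average-cost Bellman equations. Controllers with optimal path length regret are designed in [7]. A bound by squared increments appears in [8] for another gradient scheme, when each stage cost is minimized at an equilibrium.

The tools used here are classical, and our contribution is their combination for SS-OGD. Adding a telescoping multiplier term to the cost is the rotation used in economic model predictive control [9]. Viewing a controller as an integrator of an optimality residual is the basis of optimal steady-state control [10]. Bounding a state by its input and observed output is standard in turnpike theory [11]. The completion of the square is the usual bound on suboptimality by a squared gradient [12, Section 9.1.2].

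*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(W)$ for the spectral radius, and $\|x\|_Q^2=x^\top Qx$. For a finite sequence $y$, let
$$
\Delta y_t=y_{t+1}-y_t,\qquad \|y\|_2^2=\sum_t\|y_t\|^2,\qquad \|y\|_\infty=\max_t\|y_t\|,
$$
so that $\Delta y$ has one entry fewer than $y$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on the matrices $A,B,Q,R$ and the step size $\alpha$ introduced below.

## II. Problem Statement

The setting is that of [1]. A known system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, must track $r_0,\dots,r_T$. The input $u_t$ is chosen after $x_t$ and $r_t$ are seen, and before $r_{t+1}$ is revealed. With $e_t:=x_t-r_t$ and $w_t:=Ar_t-r_{t+1}$,
$$
e_{t+1}=Ae_t+Bu_t+w_t,\qquad 0\le t<T. \tag{1}
$$
The cost is
$$
J(e_0,u):=\|e_T\|_P^2+\sum_{t=0}^{T-1}\left(\|e_t\|_Q^2+\|u_t\|_R^2\right), \tag{2}
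$$
where $Q\succeq0$ and $P\succeq0$ solves the Riccati equation
$$
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA .
$$
Let $u^\star$ minimize (2) over all input sequences, subject to (1). A policy $\pi$ that produces the inputs $u^\pi$ has dynamic regret
$$
\mathcal R^\pi(w,e_0):=J(e_0,u^\pi)-J(e_0,u^\star).
$$

**Assumption 1 (Bounded trajectory).** The reference satisfies $\|r_t\|\le\bar R$ for some $\bar R>0$ and all $t$.

**Definition II.1 (Path Length).** We set $L(T):=\sum_{t=0}^{T-1}\|\Delta r_t\|$.

**Assumption 2 (Well-posedness).** We have $R\succ0$, and $(A,B)$ is stabilisable. Moreover, $(Q^{1/2},A)$ is detectable, that is, $\rho(A-GQ^{1/2})<1$ for some matrix $G$.

Under Assumption 2, the Riccati equation has a unique solution $P\succeq0$, and $K:=(R+B^\top PB)^{-1}B^\top PA$ satisfies $\rho(A-BK)<1$ [13]. We need this textbook fact only for the cost and the algorithm to be defined.

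## III. The SS-OGD Algorithm

Let $S:=(I-A+BK)^{-1}B$. Starting from any $v_0\in\mathbb R^m$, SS-OGD [1] sets
$$
u_t=-Ke_t+v_t,\qquad
v_{t+1}=v_t-2\alpha\left((I-KS)^\top Ru_t+S^\top Qe_{t+1}\right). \tag{3}
$$
We also define $v_T$ and $u_T$ by these formulas, although $u_T$ is never applied. For $z_t:=[v_t^\top\ e_t^\top]^\top$, equations (1) and (3) read
$$
z_{t+1}=\tilde Az_t+\tilde Bw_t,\qquad 0\le t<T, \tag{4}
$$
with the constant matrices listed in the Appendix. The last assumption of [1] is that this loop is stable.

**Assumption 3.** We have $\alpha>0$ and $\rho(\tilde A)<1$.

The form of the update enters the analysis through the next lemma. Here $p_t$ plays the role of a costate, and $g_t$ that of an optimality residual.

**Lemma III.1.** *Under Assumption 2, there are matrices $\Pi$ and $\Gamma$, depending only on $A,B,Q,R,\alpha$, such that $p_t:=\Pi z_t$ and $g_t:=\Gamma\Delta z_t$ satisfy*
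$$
Qe_t=(I-A)^\top p_t+K^\top g_t,\qquad Ru_t=g_t-B^\top p_t,\qquad 0\le t<T. \tag{5}
$$

*Proof.* Take
$$
p_t=(I-A+BK)^{-\top}\left(Qe_t-K^\top Ru_t\right),\qquad g_t=Ru_t+B^\top p_t .
$$
These two equations rearrange to (5). Since $u_t=v_t-Ke_t$, the vector $p_t$ is linear in $z_t$. The definition of $S$, followed by (3), gives
$$
g_t=(I-KS)^\top Ru_t+S^\top Qe_t=-\frac{1}{2\alpha}\Delta v_t-S^\top Q\,\Delta e_t,
$$
which is linear in $\Delta z_t$. ∎

## IV. Regret Analysis

The following is the main theorem of [1], with the dependence on the reference made explicit.

**Theorem IV.1.** *Let Assumptions 1, 2 and 3 hold. For every $T\ge1$,*
$$
\mathcal R^{\mathrm{SS\text{-}OGD}}(w,e_0)\lesssim\|z_0\|^2+\bar R^2+\sum_{t=0}^{T-1}\|\Delta r_t\|^2. \tag{6}
$$
*The sum is at most $2\bar R\,L(T)$, so $\mathcal R^{\mathrm{SS\text{-}OGD}}(w,e_0)\le\mathcal O(1+L(T))$.*

We prove it in Section IV-A, using the familiar fact that a stable recursion has finite gain.

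**Lemma IV.2.** *Let $\rho(W)<1$ and $y_{t+1}=Wy_t+f_t$ for $0\le t<N$. Then $\gamma_W:=\sum_{k\ge0}\|W^k\|$ is finite, and*
$$
\|y\|_q\le\gamma_W\left(\|y_0\|+\|f\|_q\right),\qquad q\in\{2,\infty\}.
$$

*Proof.* The norms $\|W^k\|$ decay geometrically, so $\gamma_W<\infty$. With $\phi:=(y_0,f_0,\dots,f_{N-1})$, we have $y_t=\sum_{k=0}^tW^k\phi_{t-k}$. Thus $y$ is a sum of delayed, truncated copies of $\phi$, the $k$th multiplied by $W^k$. The triangle inequality gives $\|y\|_q\le\gamma_W\|\phi\|_q$. ∎

### A. Proof of Theorem IV.1

Let $(e,u)$ be the SS-OGD trajectory, and write the optimal one as $(e+d,u+h)$. Both satisfy (1) from the same initial state, so
$$
d_0=0,\qquad d_{t+1}=Ad_t+Bh_t,\qquad 0\le t<T. \tag{7}
$$
Expanding $J(e_0,u+h)$ and discarding $\|d_T\|_P^2\ge0$ yields
$$
\mathcal R^{\mathrm{SS\text{-}OGD}}(w,e_0)\le-2X-D^2, \tag{8}
$$
where $D\ge0$ and
$$
X:=e_T^\top Pd_T+\sum_{t=0}^{T-1}\left(e_t^\top Qd_t+u_t^\top Rh_t\right),\qquad
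D^2:=\sum_{t=0}^{T-1}\left(\|d_t\|_Q^2+\|h_t\|_R^2\right).
$$
Set $V:=\|z_T\|+\|\Delta z\|_2$. We show that $|X|\lesssim VD$, and then bound $V$.

**Term $D$:** Since $R\succ0$, we have $\|h\|_2\lesssim D$. With $G$ from Assumption 2, rewrite (7) as
$$
d_{t+1}=(A-GQ^{1/2})d_t+\left(GQ^{1/2}d_t+Bh_t\right).
$$
This recursion is stable and its input has norm $\lesssim D$. Lemma IV.2, applied to $d=(d_0,\dots,d_T)$, gives
$$
\|d\|_2+\|h\|_2\lesssim D. \tag{9}
$$

**Term $X$:** By (5) and (7),
$$
e_t^\top Qd_t+u_t^\top Rh_t=p_t^\top(d_t-d_{t+1})+g_t^\top(Kd_t+h_t).
$$
Summing by parts, with $d_0=0$, we obtain
$$
X=(Pe_T-p_T)^\top d_T+\sum_{t=0}^{T-1}\left(\Delta p_t^\top d_{t+1}+g_t^\top(Kd_t+h_t)\right). \tag{10}
$$
Here $p_T=\Pi z_T$, $\Delta p_t=\Pi\Delta z_t$ and $g_t=\Gamma\Delta z_t$. The Cauchy–Schwarz inequality and (9) therefore give $|X|\le cVD$, with $c$ depending only on $A,B,Q,R,\alpha$. By (8),
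$$
\mathcal R^{\mathrm{SS\text{-}OGD}}(w,e_0)\le 2cVD-D^2\le c^2V^2. \tag{11}
$$

**Term $V$:** Taking differences in (4) gives $\Delta z_{t+1}=\tilde A\Delta z_t+\tilde B\Delta w_t$ for $0\le t<T-1$. By Assumption 3, Lemma IV.2 applies both to (4) and to this recursion:
$$
\|z\|_\infty\lesssim\|z_0\|+\|w\|_\infty,\qquad
\|\Delta z\|_2\lesssim\|\Delta z_0\|+\|\Delta w\|_2 .
$$
From $w_t=Ar_t-r_{t+1}$ we have $\|w\|_\infty\lesssim\bar R$ and $\|\Delta w\|_2\lesssim\|\Delta r\|_2$. Since $\|\Delta z_0\|\le2\|z\|_\infty$, it follows that
$$
V\lesssim\|z_0\|+\bar R+\|\Delta r\|_2 .
$$
Together with (11), this proves (6). Finally, $\|\Delta r_t\|\le2\bar R$ gives $\|\Delta r\|_2^2\le2\bar R\,L(T)$. ∎

### B. Comparison with the Original Proof

The argument in [1] relies on five results:

1. the cost difference lemma;
2. the quadratic form of the optimal cost-to-go, which turns regret into a sum of squared input errors;
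3. the closed form of the optimal noncausal controller;
4. the identification of its infinite-horizon feedforward term with the minimizer of a steady state program;
5. the uniqueness of that minimizer and its agreement with the fixed point of (4).

It then estimates three errors separately. These come from future changes in the disturbance, from truncating the horizon, and from the distance to the moving fixed point.

The proof above uses none of the five results. They are replaced, together with the first two estimates, by the identity (10) and the bound (9). Our bound on $V$ is the counterpart of the third estimate.

The Riccati equation also plays no part in the argument. Hence the same proof covers any terminal weight $P\succeq0$ and any gain $K$ for which $I-A+BK$ is invertible and Assumption 3 holds. The constants then depend on $P$ and $K$ as well.

## V. Scalar Example

An exactly solvable case shows that the dependence on the reference increments in Theorem IV.1 is sharp. Take $A=0$, $B=Q=R=1$ and $\alpha=1/4$. Then $P=S=1$, $K=0$ and
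$$
\tilde A=\begin{bmatrix}0&0\\1&0\end{bmatrix},
$$
so Assumptions 2 and 3 hold. Let $x_0=r_0=v_0=0$. Since $e_{t+1}=u_t-r_{t+1}$, the update (3) gives $u_t=r_t/2$. For an arbitrary input sequence,
$$
J(0,u)=\sum_{t=0}^{T-1}\left(2\left(u_t-\tfrac12r_{t+1}\right)^2+\tfrac12r_{t+1}^2\right).
$$
Thus $u_t^\star=r_{t+1}/2$, and
$$
\mathcal R^{\mathrm{SS\text{-}OGD}}(w,0)=\frac12\sum_{t=0}^{T-1}(\Delta r_t)^2 .
$$

If the reference alternates between $0$ and $\bar R$, then $L(T)=\bar RT$ and the regret equals $\bar R\,L(T)/2$. Any bound $C_0+C_1L(T)$ with $C_0,C_1$ independent of $T$ must therefore have $C_1\ge\bar R/2$.

This corrects a remark following the proof in [1], according to which the coefficient of $L(T)$ is independent of $\bar R$. The theorem of [1] is unaffected. By (6), that independence does hold for the coefficient of $\sum_t\|\Delta r_t\|^2$.

## VI. Conclusion

We derived the path length regret bound for SS-OGD from one summation by parts and the finite gain of stable linear recursions. The proof keeps the assumptions of [1], including a singular state weight and every stabilizing step size, and needs no description of the offline optimum. It also gives a bound in terms of squared reference increments, which a scalar example attains up to a constant factor.

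## Appendix: System-Optimizer Dynamics

Substituting $u_t=v_t-Ke_t$ and (1) into the update (3) gives (4) with the same matrices as in [1]:
$$
\tilde A=\begin{bmatrix}I-\alpha M&-\alpha H\\B&A-BK\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}-2\alpha S^\top Q\\I\end{bmatrix},
$$
where
$$
M=2\left(S^\top QB+(I-KS)^\top R\right),\qquad
H=2\left(S^\top Q(A-BK)-(I-KS)^\top RK\right).
$$
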